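\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathcal P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\elic}{\mathsf{elic}}
\newcommand{\iden}{\mathsf{iden}}
\newcommand{\fl}{\mathsf{flat}}
\newcommand{\cfl}{\mathsf{cflat}}
\newcommand{\Clin}{{\C_{\mathrm{lin}}}}
\newcommand{\Ccvx}{{\C_{\mathrm{cvx}}}}
\newcommand{\Cstrict}{{\C_{\mathrm{strict}}}}
\newcommand{\Cstrong}{{\C_{\mathrm{strong}}}}

\title{Identification Complexity Controls\\ Approximate Elicitation Complexity}
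\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elicitation complexity of a statistical property is the least dimension of a loss function from whose minimizer the property can be computed.
The standard lower bound is its identification complexity, the least number of estimating equations that serve the same purpose, and this bound can fall short by an arbitrary amount.
We prove a general converse when the reported value need only be correct for some distribution within total variation distance $\delta$ of the true one.
For every property on $n$ outcomes, with no regularity assumptions, identification complexity $k$ yields a strongly convex loss of dimension $k^2$, up to factors polynomial in $\log n$ and $1/\delta$.
The square is optimal.
When the equations vary continuously, the dimension drops to $O(k\delta^{-2}\log n)$, and some overhead is necessary even for $k=2$.
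It follows that the identifiable, convex, strictly convex and strongly convex versions of approximate elicitation complexity agree up to a factor of order $\delta^{-2}\log n$.
We give applications to estimating equations, conditional elicitation, and Bayes risks.
\end{abstract}

\section{Introduction}

There are two basic ways to define a statistic through expectations.
One can minimize an expected loss, as in empirical risk minimization, or one can set the expectation of an estimating function to zero, as in the method of moments.
Properties of the first kind are called elicitable, and those of the second kind identifiable.
The distinction matters in practice: estimating equations let one check a forecast, whereas a loss lets one rank forecasts and train models.

For continuous real-valued properties the two notions essentially coincide (Osband, 1985; Lambert et al., 2008; Steinwart et al., 2014).
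In higher dimensions they do not, because a system of equations need not be equivalent to the first-order condition of any loss (Frongillo \& Kash, 2015; Fissler \& Ziegel, 2016; Fissler \& Hoga, 2024).
Frongillo and Kash (2021), building on Lambert et al.\ (2008), measure both notions by a dimension.
The elicitation complexity of a property is the least dimension of a suitably regular elicitable property that determines it, and identification complexity is defined analogously.
Essentially all of their lower bounds on the first quantity come from the second.
Lower bounds for convex losses likewise count the linear equations needed to stay within a level set (Ramaswamy \& Agarwal, 2016; Finocchiaro et al., 2021).
Matching upper bounds have relied on special structure, most notably that of Bayes risks.

This raises a natural question: how much does counting equations miss?
For exact elicitation it can miss almost everything.
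Jia (2026) recently showed that the $j$th central moment has elicitation complexity $j$, although two equations identify it together with the mean.
That gap is fragile, however, since central moments can be approximated arbitrarily well in two dimensions (\S\ref{sec:conditional}).
We therefore ask what remains when the report need only be correct for some distribution within total variation distance $\delta$ of the truth.
A different relaxation, in which a discrete property is replaced by a Lipschitz one, is studied by Finocchiaro et al.\ (2026).

Our main result answers this question for every property at once.
Up to factors polynomial in $1/\delta$ and in the logarithm of the number of outcomes, any $k$ equations can be replaced by a strongly convex loss in $k^2$ dimensions, and there are properties that require this many.
The square is entirely the cost of discontinuity, as continuously varying equations need only a number of dimensions linear in $k$.
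The proof rests on the observation that the distance from a distribution to the solution set of $k$ linear equations is the negative of a Bayes risk.
We elicit these distances along a multiplicative weights iteration, of the kind used by Hardt and Rothblum (2010) for private data release and by Feldman (2017) for statistical query algorithms, and then merge all rounds into a single loss.

The paper is organized as follows.
We define approximate elicitation complexity and state our bounds in \S\ref{sec:setting}, and apply them in \S\ref{sec:applications}.
We develop basic tools in \S\ref{sec:basic} and prove the main results in \S\ref{sec:main}, deferring some arguments to the appendix.
Limitations and open questions appear in \S\ref{sec:discussion}.

\section{Setting and Main Result}\label{sec:setting}

\subsection{Preliminaries}

Let $\Y$ be a set of $n\ge2$ outcomes and $\P$ the set of all distributions on $\Y$; see \S\ref{sec:continuous} for continuous outcomes.
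We think of $n$ as very large, as when $\Y=\{0,1\}^m$.
Distributions are column vectors, and a function $V:\Y\to\R^k$ is a $k\times n$ matrix, so that $Vp=\E_p[V(Y)]$.
We write $|\cdot|$ for the Euclidean norm, $d(p,q)=\frac12\|p-q\|_1$ for total variation distance, and $A^\delta=\{p\in\P:d(p,A)\le\delta\}$.
Dimensions of reports are positive integers, and $C,c$ denote positive absolute constants.

\begin{definition}
A property $\Gamma$ assigns to each $p\in\P$ a nonempty set $\Gamma(p)$ of acceptable reports.
Its level sets are $\Gamma_r=\{p:r\in\Gamma(p)\}$.
We treat single-valued properties as functions.
\end{definition}

\begin{definition}
Let $\Gamma:\P\to\R^k$ be single-valued.
A real-valued loss $L$ elicits $\Gamma$ if, for each $p$, the unique minimizer of $L(r,p)=\E_p[L(r,Y)]$ is $\Gamma(p)$.
The minimum value $\underline L(p)$ is the Bayes risk.
An $\R^k$-valued function $V$ identifies $\Gamma$ if $\Gamma_r=\{p:\E_p[V(r,Y)]=0\}$ for all $r\in\Gamma(\P)$.
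\end{definition}

We use the classes of Frongillo and Kash (2021).
The class $\I$ consists of the identifiable properties, with no regularity imposed on $V$ or on any loss.
The class $\Ccvx$ consists of those elicited by a convex loss on $\R^k$.
The classes $\Cstrict$ and $\Cstrong$ require a bounded property and a differentiable loss which is strictly, respectively strongly, convex.
Finally, $\Clin$ consists of the expected values.
One has $\Clin\subseteq\Cstrong\subseteq\Cstrict\subseteq\I$.
We call a class $\C$ \emph{standard} if $\Cstrong\subseteq\C\subseteq\I\cup\Ccvx$.
This covers all of the above except $\Clin$, for which see Remark~\ref{rem:linear}.

\subsection{Approximate Elicitation Complexity}

\begin{definition}
The elicitation complexity $\elic_\C(\Gamma)$ is the least $k$ for which there are an elicitable $\hat\Gamma:\P\to\R^k$ in $\C$ and a link $f$ with $f(\hat\Gamma(p))\in\Gamma(p)$ for all $p$.
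The identification complexity $\iden(\Gamma)$ is defined in the same way, with $\hat\Gamma$ required only to be identifiable.
\end{definition}

A link exists precisely when each level set of $\hat\Gamma$ lies in a level set of $\Gamma$.
We relax this requirement by enlarging the latter.

\begin{definition}
The $\delta$-relaxation of $\Gamma$ is the property $\Gamma^\delta$ with level sets $(\Gamma_r)^\delta$.
We call $\elic_\C(\Gamma^\delta)$ the approximate elicitation complexity of $\Gamma$.
\end{definition}

This notion makes sense for discontinuous and discrete properties, and does not depend on how reports are labeled.
If $\Gamma$ is single-valued and $\Lambda$-Lipschitz, every report in $\Gamma^\delta(p)$ is within $\Lambda\delta$ of $\Gamma(p)$.
Relaxations compose: a report acceptable for $(\Gamma^\delta)^{\delta'}$ is acceptable for $\Gamma^{\delta+\delta'}$.

Our upper bounds need even less than identifiability.
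Following Finocchiaro et al.\ (2021), we call a nonempty set $F(V)=\{p\in\P:Vp=0\}$ a flat.

\begin{definition}
A field of $k$ equations for $\Gamma$ is a map $q\mapsto V_q\in\R^{k\times n}$ such that, for every $q\in\P$, the flat $F(V_q)$ contains $q$ and lies in some level set of $\Gamma$.
Let $\fl(\Gamma)$ be the least $k$ for which a field exists, and $\cfl(\Gamma)$ the least $k$ for which a continuous field exists.
\end{definition}

The flats of a field may cross each other, so $\fl(\Gamma)$ can be computed one distribution at a time.
Clearly $\fl(\Gamma)\le\iden(\Gamma)$.
If $\Gamma:\P\to\R^k$ is continuous and has an identification function continuous in $r$, then $V_q=V(\Gamma(q),\cdot)$ shows that $\cfl(\Gamma)\le k$.

\subsection{Main Result}

Throughout, $\C$ is any standard class and $0<\delta\le1/2$.

\begin{theorem}\label{thm:main}
For every property $\Gamma$,
\[
\fl(\Gamma^\delta)\;\le\;\elic_\C(\Gamma^\delta)\;\le\;C\,\fl(\Gamma)^2\,\delta^{-8}\log^6(n/\delta).
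\]
In particular, the upper bound holds with $\iden(\Gamma)$ in place of $\fl(\Gamma)$.
\end{theorem}

Applying the upper bound to $\Gamma^{\delta/2}$ shows that the approximate complexity of any property is determined, up to a square and the stated factors, by the flats of its relaxations.
Continuous fields determine it without the square.

\begin{theorem}\label{thm:continuous}
For every property $\Gamma$,
\[
\tfrac12\,\cfl(\Gamma^{2\delta})\;\le\;\elic_\C(\Gamma^\delta)\;\le\;(\cfl(\Gamma)+1)\,\lceil13\,\delta^{-2}\log n\rceil .
\]
\end{theorem}

Our last theorem shows that the exponent $2$ in Theorem~\ref{thm:main} is optimal, that its dependence on $1/\delta$ must be polynomial, and that the factor in Theorem~\ref{thm:continuous} cannot be replaced by any function of $\cfl(\Gamma)$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] There is an absolute constant $\delta>0$ such that, for all large $k$, some identifiable $\Gamma:\P\to\R^{2k}$ on $n=k^2+2k$ outcomes has $\elic_\C(\Gamma^\delta)\ge ck^2$.
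\item[(b)] For all $k$, some identifiable $\Gamma:\P\to\R^k$ on $n=2^{k+1}-2$ outcomes has $\elic_\C(\Gamma^\delta)\ge n/4$ for $\delta=1/(8n)$.
\item[(c)] For all $S\ge1$, some continuous $\Gamma:\P\to\R^2$ on $n\le2\cdot4^S$ outcomes, with a continuous identification function, has $\elic_\C(\Gamma^\delta)\ge S$ for $\delta=e^{-CS^2}$.
\end{enumerate}
\end{theorem}

\section{Examples and Applications}\label{sec:applications}

\subsection{Non-convex Losses}

Among the classes of Frongillo and Kash (2021), $\I$ is the most permissive, as it allows losses that are neither convex nor continuous.
Several of their upper bounds, such as those for spectral risk measures, are established only for this class.
Approximately, every such bound transfers to strongly convex losses.

\begin{corollary}
For every $\Gamma$, we have $\elic_\Cstrong(\Gamma^\delta)\le(2\,\elic_\I(\Gamma)+1)\lceil52\,\delta^{-2}\log n\rceil$.
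\end{corollary}

\begin{proof}
The lower bound of Theorem~\ref{thm:continuous} gives $\cfl(\Gamma^{\delta/2})\le2\,\elic_\I(\Gamma)$.
Now apply its upper bound to $\Gamma^{\delta/2}$ with accuracy $\delta/2$.
\end{proof}

\subsection{Estimating Equations}

Let $V:\Theta\times\Y\to\R^k$ be any function such that $\E_p[V(\theta,Y)]=0$ has a solution for each $p$, and let $\Gamma(p)$ be the set of solutions.
Every level set of $\Gamma$ is a flat.
If $\Theta$ is a compact metric space, $V$ is continuous, and solutions are unique, then $\Gamma$ has a closed graph and hence is continuous.

\begin{corollary}
There is a strongly convex loss of dimension at most $Ck^2\delta^{-8}\log^6(n/\delta)$ whose minimizer under $p$ determines an exact solution of the equations for some $p'$ with $d(p,p')\le\delta$.
In the continuous case with unique solutions, dimension $(k+1)\lceil13\delta^{-2}\log n\rceil$ suffices.
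\end{corollary}

For example, $V$ may be the gradient of any differentiable non-convex training objective with $k$ parameters whose expectation always has a minimizer.
The convex loss then produces a stationary point.
The equations need not come from an objective at all.
Consider a finite game whose payoffs depend on $Y$, with $k$ pure strategies in total over all players.
Whether a given profile is a Nash equilibrium depends only on the $k$ expected payoffs of these strategies against it, so the set of equilibria has $\fl(\Gamma)\le k$ as well.

\subsection{Conditional Elicitation}\label{sec:conditional}

Frongillo and Kash (2021, \S6) ask when properties that can be elicited one after another can be elicited jointly.
Suppose $\Gamma(p)=(r_1,\dots,r_T)\in\R^k$, where each block $r_t$ is the unique minimizer of $L_t(r_1,\dots,r_{t-1},\cdot\,,p)$, and $L_t$ is convex in $r_t$.

\begin{corollary}\label{cor:conditional}
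We have $\fl(\Gamma)\le k$.
If moreover each $L_t$ is twice continuously differentiable in $(r_1,\dots,r_t)$ and uniformly strongly convex in $r_t$, then $\elic_\Cstrong(\Gamma^\delta)\le k$ for every $\delta$.
\end{corollary}

\begin{proof}
For the first claim, stack the equations which Proposition~\ref{prop:fields} gives for each stage, with the earlier reports fixed at their values under $q$.
For the second, let $\eta\to0$ in Lemma~\ref{lem:stages}.
Each stage's minimizer is continuous in $p$ and the earlier reports, so by induction on $t$ the elicited properties converge uniformly to $\Gamma$.
Now apply Lemma~\ref{lem:limits}.
\end{proof}

Thus the $j$th central moment, given by $L_1=(r_1-y)^2$ and $L_2=(r_2-(y-r_1)^j)^2$, has approximate complexity at most $2$.
When the later losses depend arbitrarily on the earlier reports, Theorem~\ref{thm:main} gives a quadratic bound.
This cost is real, as the property in Theorem~\ref{thm:lower}(a) is obtained from two stages of squared loss.

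\subsection{Bayes Risks}

The main theorem of Frongillo and Kash (2021) reduces the complexity of a Bayes risk to that of the underlying minimizer.
In the approximate setting we can bound it on both sides directly from the loss.
Let $L$ be a matrix with entries in $[0,1]$, with rows indexed by a finite set of actions and columns by $\Y$.
Let $\gamma_\epsilon(p)=[\underline L(p)-\epsilon,\underline L(p)+\epsilon]$, where $\underline L(p)=\min_a(Lp)_a$, and define
\[
\mathrm{rk}_\epsilon(L)=\max_{q\in\P}\,\min\Bigl\{\operatorname{rank}M:\ M\le L\text{ entrywise},\ \min_a(Mq)_a\ge\underline L(q)-\epsilon\Bigr\}.
\]

\begin{corollary}
For $0<\epsilon\le1$,
\[
\mathrm{rk}_{2\epsilon}(L)-1\le\elic_\C(\gamma_\epsilon)\le C\,(\mathrm{rk}_\epsilon(L)+1)^2\,\epsilon^{-8}\log^6(n/\epsilon).
\]
\end{corollary}

\begin{proof}
Given $q$ and $M$, fixing $Mp$ and the expected loss of one action optimal for $q$ confines $\underline L(p)$ to $[\underline L(q)-\epsilon,\underline L(q)]$.
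Hence $\fl(\gamma_{\epsilon/2})\le\mathrm{rk}_\epsilon(L)+1$.
As $\underline L$ is $1$-Lipschitz, Theorem~\ref{thm:main} with $\delta=\epsilon/2$ gives the upper bound.
Conversely, let $k=\elic_\C(\gamma_\epsilon)$.
By Proposition~\ref{prop:fields}, each $q$ lies in a flat $F(V)$ with $k$ equations on which $\underline L\ge t:=\underline L(q)-2\epsilon$.
By linear programming duality, each row of $L$ dominates a row of the form $t\mathbf 1^\top+z^\top V$.
These rows form a matrix $M$ of rank at most $k+1$.
\end{proof}

\subsection{Continuous Outcomes}\label{sec:continuous}

The logarithmic dependence on $n$ allows us to discretize high-dimensional outcomes.
Let $\Gamma$ be a property of Borel distributions on $[0,1]^m$ with identification complexity $k$.
Choose a grid of at most $(2/\delta)^m$ points which is $\delta$-dense in the supremum norm.
Apply Theorem~\ref{thm:main} to the distributions on the grid, and round each outcome to the grid before evaluating the loss.
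This gives the following.

\begin{corollary}
There is a strongly convex loss of dimension at most $Ck^2m^6\delta^{-8}\log^6(1/\delta)$ whose minimizer under $p$ determines the value of $\Gamma$ at a distribution within Prokhorov distance $3\delta$ of $p$.
\end{corollary}

By comparison, eliciting the whole discretized distribution takes a number of dimensions exponential in $m$.

\section{Basic Complexity Results}\label{sec:basic}

\subsection{From Losses to Equations}

We first record that uniform approximation implies approximation in our sense.

\begin{lemma}\label{lem:limits}
Let $\Gamma:\P\to\R^k$ be continuous and let $\Gamma^{(j)}\to\Gamma$ uniformly.
For each $\delta>0$ and all large $j$, every level set of $\Gamma^{(j)}$ lies in a level set of $\Gamma^\delta$.
\end{lemma}

\begin{proof}
Suppose the claim fails for the level set of $\Gamma^{(j)}$ through $q_j$, along a subsequence with $q_j\to q$.
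That level set then contains some $p_j$ with $d(p_j,\Gamma_{\Gamma(q)})>\delta$.
But any limit point $p$ of the $p_j$ has $\Gamma(p)=\Gamma(q)$.
\end{proof}

The next result gives the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:continuous}.
Its first inequality for convex losses is due to Finocchiaro et al.\ (2021).

\begin{proposition}\label{prop:fields}
For all $\Gamma$ and $\epsilon>0$, we have $\fl(\Gamma)\le\elic_\C(\Gamma)$ and $\cfl(\Gamma^\epsilon)\le2\,\elic_\C(\Gamma)$.
\end{proposition}

\begin{proof}
Passing to the intermediate property, we may assume that $\Gamma:\P\to\R^k$ is itself elicitable and in $\C$.
If $\Gamma\in\I$, the first inequality is immediate, and we prove the second in Appendix~\ref{app:fields}.

Suppose instead that a convex loss $L$ elicits $\Gamma$.
By the subdifferential sum rule there are subgradients $V_q(y)\in\partial L(\Gamma(q),y)$ with $V_qq=0$.
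The report $\Gamma(q)$ is then optimal throughout $F(V_q)$, so $\fl(\Gamma)\le k$.

Next, mollify $L$ at scale $1/j$ and add $|r|^2/j$.
This gives smooth strongly convex losses $L^{(j)}$, eliciting continuous properties $\Gamma^{(j)}$, which converge to $L$ locally uniformly.
Minimizers of convex functions converge under such limits when the limiting minimizer is unique.
Hence $\Gamma$ is continuous and $\Gamma^{(j)}\to\Gamma$ uniformly.
The flats of the continuous map $q\mapsto\nabla L^{(j)}(\Gamma^{(j)}(q),\cdot)$ are the level sets of $\Gamma^{(j)}$, so Lemma~\ref{lem:limits} gives $\cfl(\Gamma^\epsilon)\le k$.
\end{proof}

\subsection{Merging Stages}

Fissler and Hoga (2024) elicit properties in stages by comparing vectors of losses lexicographically.
Rapidly decreasing weights approximate this order, and we show that they also preserve convexity.

\begin{lemma}\label{lem:stages}
For $t=1,\dots,T$, let $L_t(r_1,\dots,r_t,y)$ be twice continuously differentiable in $(r_1,\dots,r_t)$, with $r_t\in\R^{k_t}$ and $\nabla^2_{r_t}L_t\succeq\mu I$ for some $\mu>0$.
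For each $\eta>0$ there is a $\hat\Gamma\in\Cstrong$ of dimension $\sum_tk_t$ such that, for all $p$ and $t$, the report $r=\hat\Gamma(p)$ satisfies
\begin{equation}\label{eq:stages}
L_t(r_1,\dots,r_t,p)\le\min_{r'}L_t(r_1,\dots,r_{t-1},r',p)+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Choose closed balls $B_1,\dots,B_T$ in turn as follows.
Whenever $p\in\P$ and $r_s\in B_s$ for all $s<t$, the minimizer on the right of \eqref{eq:stages} should be at distance at least $1$ from the complement of $B_t$.
This is possible by compactness.
Let $B=\prod_tB_t\subseteq\{|r|\le R\}$ and $L^\lambda=\sum_t\lambda^tL_t$.

On $\{|r|\le R+2\}$, block $(s,t)$ of the Hessian of $L^\lambda(\cdot,y)$ is $O(\lambda^{\max(s,t)})$, and block $(t,t)$ is $\lambda^t\nabla^2_{r_t}L_t+O(\lambda^{t+1})$.
Dividing block $(s,t)$ by $\lambda^{(s+t)/2}$ gives a congruent matrix which is at least $(\mu-O(\sqrt\lambda))I$.
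The Hessian is therefore positive definite on this set for small $\lambda>0$.

Let $r$ minimize $L^\lambda(\cdot,p)$ over $B$.
Replacing $r_t$ by the minimizer in \eqref{eq:stages} leaves the earlier terms unchanged and changes the later ones by $O(\lambda^{t+1})$.
Hence \eqref{eq:stages} holds with error $O(\lambda)$, uniformly in $p$.
For small $\lambda$ this error is at most $\eta$, and strong convexity puts $r$ in the interior of $B$.

Finally, let $\chi$ be smooth, equal to $1$ for $|r|\le R+1$ and to $0$ for $|r|\ge R+2$.
The function $(|r|^2-R^2)_+^3$ is convex, with Hessian at least $6I$ for $|r|\ge R+1$.
So for large $K$ the loss $\chi L^\lambda+K(|r|^2-R^2)_+^3$ is strongly convex on the whole space.
It agrees with $L^\lambda$ on $B$, so its minimizer is $r$.
\end{proof}

\subsection{Distance to a Flat as a Bayes Risk}

Call $g:\Y\to\R$ a \emph{test} for a set $F\subseteq\P$ if $\max g-\min g\le1$ and $\E_q g\le0$ for all $q\in F$.
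Any test satisfies $\E_pg\le d(p,F)$.
For $V\in\R^{k\times n}$ and $z\in\R^k$, define
\[
h^0_{V,z}(y)=\min_{y'}\bigl\{z\cdot V(y')+\mathbf 1_{y'\ne y}\bigr\},\qquad
h_{V,z}(y)=-\frac1\beta\log\sum_{y'}e^{-\beta(z\cdot V(y')+\mathbf 1_{y'\ne y})}.
\]
Given $\epsilon,\theta>0$, we take $\beta=\epsilon^{-1}\log n$ and consider the following loss and its negated Bayes risk:
\[
\ell_V(z,y)=\tfrac14\theta^2|z|^2-h_{V,z}(y),\qquad D_V(p)=-\min_z\ell_V(z,p).
\]
This loss is smooth in $(V,z)$ and uniformly strongly convex in $z$.

\begin{lemma}\label{lem:distance}
Let $F=F(V)$ be a flat.
\begin{enumerate}
\item[(i)] Both $h^0_{V,z}$ and $h_{V,z}$ are tests for $F$. In particular, $D_V(p)\le d(p,F)$.
\item[(ii)] $\sup_z\E_ph^0_{V,z}=d(p,F)$.
\item[(iii)] If $\{p'\in\P:|Vp'|\le\theta\}\subseteq A^\epsilon$, then $D_V(p)\ge d(p,A)-2\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h^0_{V,z}-\epsilon\le h_{V,z}\le h^0_{V,z}\le z\cdot V$, and changing $y$ changes each term $z\cdot V(y')+\mathbf 1_{y'\neq y}$ by at most $1$.
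This gives (i).
Since $d(p,p')$ is the least probability of disagreement in a coupling of $p$ and $p'$,
\[
\E_ph^0_{V,z}=\min_{p'\in\P}\{d(p,p')+z\cdot Vp'\}.
\]
Exchanging the supremum over $z$ with this minimum, by the minimax theorem, gives (ii).
With the quadratic term included, the same exchange gives
\[
D_V(p)\ge\min_{p'\in\P}\{d(p,p')+|Vp'|^2/\theta^2\}-\epsilon .
\]
If $|Vp'|>\theta$, the expression in braces exceeds $1$.
Otherwise it is at least $d(p,A)-\epsilon$.
\end{proof}

We will combine tests using the standard multiplicative weights bound.

\begin{lemma}\label{lem:mw}
Let $T=\lceil\log n/(2\epsilon^2)\rceil$.
Let $q_1$ be uniform and $q_{t+1}\propto q_te^{4\epsilon g_t}$, where $g_t$ is a test for $\{q_t\}$.
Then for each $p$ there is a $t\le T$ with $\E_pg_t\le\epsilon$.
\end{lemma}

\begin{proof}
Hoeffding's lemma gives $\log\E_{q_t}e^{4\epsilon g_t}\le2\epsilon^2$.
Thus $\mathrm{KL}(p\|q_{t+1})\le\mathrm{KL}(p\|q_t)-4\epsilon\,\E_pg_t+2\epsilon^2$.
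The divergence starts at no more than $\log n$ and is never negative.
\end{proof}

\section{Eliciting Identifiable Properties}\label{sec:main}

\subsection{Upper Bound for Continuous Equations}

The loss we construct describes a sequence of guesses $q_t$ for the true distribution.
In each round, the report specifies the best test for the flat through the current guess, and this test determines the next guess.
In some round the best test must have small expectation, and the true distribution is then close to that round's flat.

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
The lower bound is Proposition~\ref{prop:fields} applied to $\Gamma^\delta$.
For the upper bound, let $q\mapsto V_q$ be a continuous field of $k$ equations, and let $\epsilon=\delta/5$.

For each $q_0$, compactness gives a $\theta_0>0$ with $\{p':|V_{q_0}p'|\le2\theta_0\}\subseteq F(V_{q_0})^\epsilon$.
Then $\{p':|V_qp'|\le\theta_0\}\subseteq F(V_{q_0})^\epsilon$ for all $q$ near $q_0$.
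Passing to a finite cover, we obtain $\theta>0$ and reports $r(q)$ such that
\begin{equation}\label{eq:robust}
V_qq=0\quad\text{and}\quad\{p':|V_qp'|\le\theta\}\subseteq(\Gamma_{r(q)})^\epsilon\qquad\text{for all }q\in\P.
\end{equation}
Let $W_q$ be a sufficiently close polynomial approximation of $V_q$.
If we replace $V_q$ by $W_q(I-q\mathbf 1^\top)$ and halve $\theta$, then \eqref{eq:robust} still holds.
We may therefore assume that $V_q$ is smooth in $q$.

Let $T$ be as in Lemma~\ref{lem:mw}.
A report consists of $z_1,\dots,z_T\in\R^k$ and $u\in\R^T$.
It determines
\[
q_1=\text{uniform},\qquad g_t=h_{V_{q_t},z_t},\qquad q_{t+1}\propto q_te^{4\epsilon g_t}.
\]
Here $q_t$ is a smooth function of $z_1,\dots,z_{t-1}$.
Apply Lemma~\ref{lem:stages}, with $\eta=\epsilon^2/4$, to the $T+1$ losses
\[
L_t=\ell_{V_{q_t}}(z_t,y)\quad(t\le T),\qquad L_{T+1}=\sum_{t=1}^T(u_t-g_t(y))^2 .
\]
We obtain a property in $\Cstrong$ of dimension $(k+1)T$, where $T\le\lceil13\delta^{-2}\log n\rceil$.
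By \eqref{eq:stages}, \eqref{eq:robust} and Lemma~\ref{lem:distance}(iii), its value at $p$ satisfies, for all $t\le T$,
\[
\E_pg_t\ge D_{V_{q_t}}(p)-\epsilon\ge d(p,\Gamma_{r(q_t)})-3\epsilon,\qquad|u_t-\E_pg_t|\le\epsilon/2 .
\]
The link picks a $t$ minimizing $u_t$ and returns $r(q_t)$.
By Lemmas~\ref{lem:distance}(i) and~\ref{lem:mw}, some round has $\E_pg_t\le\epsilon$, so the chosen round has $\E_pg_t\le2\epsilon$.
Hence $d(p,\Gamma_{r(q_t)})\le5\epsilon=\delta$.
\end{proof}

\subsection{Upper Bound for Arbitrary Equations}

To make a field continuous, we will impose several systems of equations simultaneously wherever we switch between them.
Since $\P$ has dimension $n-1$, a naive approach needs $n$ systems at some points.
We avoid this by showing that only a limited family of tests matters, and that $\P$ has low dimension as seen through such a family.

For a finite set $\G$ of functions $\Y\to[-1,1]$, write $\|p-p'\|_\G=\max_{g\in\G}|\E_pg-\E_{p'}g|$.
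The last step of the next proof follows Cohen et al.\ (2022), who use it to turn coverings of Hilbert spaces into continuous encodings.

\begin{lemma}\label{lem:width}
For $0<\epsilon\le1$ there is a continuous map $\pi:\P\to\R^m$, with $m\le C\epsilon^{-4}\log^3n\,\log(2|\G|)$, such that $\pi(p)=\pi(p')$ implies $\|p-p'\|_\G<\epsilon$.
\end{lemma}

\begin{proof}
Let $\Lambda=8\epsilon^{-1}\log n$, and let $\hat p$ minimize $\Lambda\|q-p\|_\G+\sum_yq(y)\log q(y)$ over $q\in\P$.
By strict convexity, $\hat p$ is unique and continuous in $p$.
Comparing with $q=p$ gives $\|\hat p-p\|_\G\le\epsilon/8$.
The minimizer has full support, so the first-order condition gives $\hat p\propto e^{\Lambda\bar g}$ for some $\bar g\in\operatorname{conv}(\G\cup-\G)$.

Let $\gamma=\epsilon/48$.
By random sampling, Hoeffding's inequality and a union bound over $\Y$, the function $\bar g$ is uniformly within $\gamma/\Lambda$ of an average $g'$ of $s=\lceil C\Lambda^2\gamma^{-2}\log n\rceil$ elements of $\G\cup-\G$.
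The unit vector proportional to $e^{\Lambda g'/2}$ agrees with the unit vector $\sqrt{\hat p}$ up to a factor $e^{\pm\gamma}$ in each coordinate, so the two are within distance $2\gamma$.
We thus have a set $Z\subset\R^n$ of at most $(2|\G|)^s$ points which comes within $2\gamma$ of every $\sqrt{\hat p}$.

By the lemma of Johnson and Lindenstrauss (1984), there is a map $Z\to\R^m$, with $m\le Cs\log(2|\G|)$, which multiplies each distance by a factor in $[1,2]$.
By Kirszbraun's theorem it extends to a $2$-Lipschitz map $\Phi:\R^n\to\R^m$.
Let $\pi(p)=\Phi(\sqrt{\hat p})$.
If $\pi(p)=\pi(p')$, the corresponding points of $Z$ are within $8\gamma$ of each other, so $|\sqrt{\hat p}-\sqrt{\hat p'}|\le12\gamma$.
Cauchy--Schwarz gives $\|\hat p-\hat p'\|_1\le24\gamma$, and hence $\|p-p'\|_\G\le\epsilon/4+24\gamma<\epsilon$.
\end{proof}

\begin{proposition}\label{prop:glue}
For every $\Gamma$, we have $\cfl(\Gamma^\delta)\le C\,\fl(\Gamma)^2\,\delta^{-6}\log^5(n/\delta)$.
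\end{proposition}

\begin{proof}
Let $q\mapsto V_q$ be a field of $k$ equations, and let $\epsilon=1/\lceil5/\delta\rceil$.

\emph{Few tests for each flat.}
Fix a flat $F=F(V)$ with $k$ equations.
We have $h^0_{V,z}=\min\{z\cdot V,\,1+m_z\}$, where $m_z=\min_yz\cdot V(y)\le0$.
If $m_z<-1$, this function is negative and so is dominated by the choice $z=0$.
Otherwise it takes values in $[-1,1]$.
Let $\G_F$ consist of these remaining functions, rounded down to multiples of $\epsilon$.
As $1/\epsilon$ is an integer, they are still tests for $F$, and Lemma~\ref{lem:distance}(ii) gives
\begin{equation}\label{eq:tests}
\max_{g\in\G_F}\E_pg\ge d(p,F)-\epsilon\qquad\text{for all }p.
\end{equation}
A rounded function is determined by which of the inequalities $z\cdot V(y)\ge i\epsilon$ hold, for $y\in\Y$ and $|i|\le1/\epsilon$.
Since $M$ halfspaces in $\R^k$ produce at most $(M+1)^k$ membership patterns, $|\G_F|\le(4n/\epsilon)^k$.

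\emph{Few flats.}
Form a tree of distributions with $T$ levels, where $T$ is as in Lemma~\ref{lem:mw}.
Its root is uniform, and the children of $q$ are the distributions proportional to $qe^{4\epsilon g}$ for $g\in\G_{F(V_q)}$.
Let $\mathcal F$ be the set of flats $F(V_q)$ at its nodes, and let $\G=\bigcup_{F\in\mathcal F}\G_F$.
Then $\log(2|\G|)\le Ck\epsilon^{-2}\log^2(n/\epsilon)$.

Given $p$, descend the tree by always choosing the test with the largest expectation under $p$.
By Lemma~\ref{lem:mw} we meet an $F\in\mathcal F$ with $\max_{g\in\G_F}\E_pg\le\epsilon$.
By \eqref{eq:tests}, this flat satisfies
\begin{equation}\label{eq:near}
d(q,F)\le3\epsilon\qquad\text{whenever }\|q-p\|_\G\le\epsilon .
\end{equation}

\emph{Few overlaps.}
Take $\pi:\P\to\R^m$ from Lemma~\ref{lem:width}, so that $m\le Ck\epsilon^{-6}\log^5(n/\epsilon)$.
By compactness, $\|p-p'\|_\G<\epsilon$ whenever $\pi(p)$ and $\pi(p')$ are sufficiently close.
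Take the barycentric subdivision of a fine triangulation of $\R^m$, and color each vertex by the dimension of the face whose barycenter it is.
There are $m+1$ colors, and vertices of the same color have disjoint open stars.

Composing the barycentric coordinates with $\pi$ gives a finite partition of unity $\{w_a\}$ on $\P$.
At each point, at most one $w_a$ of each color is nonzero.
Each set $\{w_a>0\}$ has $\|\cdot\|_\G$-diameter at most $\epsilon$, so by \eqref{eq:near} it lies in $(F_a)^{3\epsilon}$ for some $F_a=F(V_a)\in\mathcal F$.

\emph{Gluing.}
Choose $\theta$ with $\{p':|V_ap'|\le\theta\}\subseteq(F_a)^\epsilon$ for all $a$.
Let $z_a(q)$ minimize $\ell_{V_a}(\cdot,q)$, and let $W_{a,q}$ be the $(k+1)\times n$ matrix with columns
\[
W_{a,q}(y)=\bigl(\nabla_z\ell_{V_a}(z_a(q),y),\ \ \ell_{V_a}(z_a(q),y)+D_{V_a}(q)\bigr).
\]
This is the identification function that Frongillo and Kash (2021) give for a minimizer together with its Bayes risk.
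It is continuous in $q$ and satisfies $W_{a,q}q=0$.
Moreover, $W_{a,q}p=0$ implies $D_{V_a}(p)=D_{V_a}(q)$.

Let $W_q$ have one block for each color, equal to the sum of $w_a(q)W_{a,q}$ over all $a$ of that color.
Then $W_q$ is continuous, has $(m+1)(k+1)$ rows, and satisfies $W_qq=0$.
Given $q$, fix any $a$ with $w_a(q)>0$.
Each $p\in F(W_q)$ has $W_{a,q}p=0$, so Lemma~\ref{lem:distance} gives
\[
d(p,F_a)\le D_{V_a}(p)+2\epsilon=D_{V_a}(q)+2\epsilon\le d(q,F_a)+2\epsilon\le5\epsilon\le\delta .
\]
As $F_a$ lies in a level set of $\Gamma$, the map $q\mapsto W_q$ is a continuous field for $\Gamma^\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:fields}.
For the upper bound, apply Proposition~\ref{prop:glue} with accuracy $\delta/2$, and then apply Theorem~\ref{thm:continuous} to $\Gamma^{\delta/2}$ with accuracy $\delta/2$.
\end{proof}

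\subsection{Lower Bound}

The square above arose from imposing about $k$ systems of $k$ equations at once.
We now show that topology can force such an overlap, and that randomly chosen systems cannot share their equations.
The counting step follows Alon et al.\ (1985); for other topological lower bounds on convex formulations, see Chornomaz et al.\ (2024).
Parts (b) and (c) of Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $N=k^2$, and let $\Y$ be the disjoint union of $\{\pm e_1,\dots,\pm e_k\}\subset\R^k$ and $[N]=\{1,\dots,N\}$.
Let $a(p)=\sum_i(p(e_i)-p(-e_i))e_i$.
Choose a $1/8$-net $a_1,\dots,a_J$ of the unit ball of $\ell_1^k$ with $J\le17^k$, and let $j(a)$ be the first index with $\|a-a_j\|_1\le1/8$.
Given matrices $\chi_1,\dots,\chi_J\in\{\pm1\}^{k\times N}$, extended by zero to the other outcomes, define
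\[
\Gamma(p)=\bigl(a(p),\ \chi_{j(a(p))}\,p\bigr).
\]
The level set of $(a,b)$ is given by the $2k$ equations $a(p)=a$ and $\chi_{j(a)}p=b$, so $\Gamma$ is identifiable.
By Theorem~\ref{thm:continuous}, it suffices to choose the $\chi_j$ so that $\cfl(\Gamma^\delta)\ge cN$ for a small constant $\delta<1/16$.

Let $q\mapsto V_q$ be a continuous field of $m$ equations for $\Gamma^\delta$.
For $\|x\|_1\le1/2$, let $q_x$ spread mass $1/2$ uniformly over $[N]$, with $q_x(\pm e_i)=(\pm x_i)_++(1/2-\|x\|_1)/(2k)$.
Then $a(q_x)=x$.
Let $u$ be uniform on $[N]$, and let $F_x$ be the set of distributions $\nu$ on $[N]$ with $V_{q_x}(\nu-u)=0$.
Equivalently, $q_x+(\nu-u)/2\in F(V_{q_x})$.
Define
\[
O_j=\Bigl\{x:\ \|x-a_j\|_1<1/4,\ \ \max_{\nu\in F_x}\|\chi_j(\nu-u)\|_\infty<9\delta\Bigr\}.
\]
These sets are relatively open, since $x\mapsto F_x$ has a closed graph.
They also cover the ball of radius $1/2$.
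Indeed, if $F(V_{q_x})\subseteq(\Gamma_{(a,b)})^\delta$, then $\|x-a\|_1\le2\delta$, and $\|\chi_{j(a)}p-b\|_\infty\le2\delta$ throughout the flat, so $x\in O_{j(a)}$.

Let $\{w_j\}$ be a partition of unity subordinate to this cover.
The map $x\mapsto\sum_jw_j(x)a_j$ moves each point by less than $1/4$, so by Brouwer's theorem its image contains the ball of radius $1/4$.
The image is therefore not contained in a finite union of $(k-1)$-dimensional simplices, and some $x$ lies in more than $k$ of the sets $O_j$.
Stack $k$ of the corresponding $\chi_j$ into an $N\times N$ matrix $M$.

Let $\chi$ be a row of $M$.
By linear programming duality, there is a row $\psi\ge\chi$, in the span of $\mathbf 1^\top$ and the rows of $V_{q_x}$ restricted to $[N]$, with
\[
\psi u=\max_{\nu\in F_x}\chi\nu<\chi u+9\delta .
\]
Adding a small constant, we may assume that $\psi$ has no zero entry.
By Markov's inequality, the signs of $\psi$ and $\chi$ differ in at most $9\delta N$ places.
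Thus $M$ agrees, in all but $9\delta N^2$ entries, with the sign pattern of a matrix of rank at most $m+1$.

Warren (1968) shows that $s$ real polynomials of degree at most $2$ in $v\le s$ variables take at most $(8es/v)^v$ patterns of nonzero signs.
Hence $N\times N$ matrices of rank at most $\rho\le N/2$ have at most $(4eN/\rho)^{2N\rho}$ such patterns.
Let $\rho=\lfloor c'N\rfloor$.
If $c'$ and $\delta$ are small constants and $N$ is large, at most $2^{N^2/2}$ sign matrices lie within $9\delta N^2$ entries of one of these patterns.

Now draw the $\chi_j$ independently and uniformly.
There are at most $J^k\le17^N$ ways to stack $k$ distinct ones.
With probability at least $1-17^N2^{-N^2/2}>0$, no stack is among the matrices just counted.
For such a choice, every continuous field has $m\ge\rho$.
\end{proof}

\begin{remark}\label{rem:linear}
Theorem~\ref{thm:main} fails for $\Clin$, by a variant of the masked parities of Kasiviswanathan et al.\ (2011).
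Let $N=2^k$, let $\Y$ be the disjoint union of $\{\pm1\}^k$ and $[N]$, and let $H$ be an $N\times N$ Hadamard matrix with rows $H_s$ indexed by $s\in\{\pm1\}^k$.
With $a(p)=\sum_sp(s)s$, the property $\Gamma(p)=(a(p),H_{\operatorname{sgn}a(p)}\,p)$ has $\iden(\Gamma)\le k+1$, where $\operatorname{sgn}0=1$.
Suppose $m$ expectations determine a report in $\Gamma^{1/8}$.
Comparing distributions with mass $1/2$ on a single $s$ and the rest on $[N]$ gives $\|Hv\|_\infty\le\frac12\|v\|_1$ on a subspace of $\R^N$ of codimension at most $m+1$.
By Hahn--Banach, $H$ is entrywise within $1/2$ of a matrix of rank at most $m+1$.
As all singular values of $H$ equal $\sqrt N$, we get $N(N-m-1)\le N^2/4$, that is, $m+1\ge\frac34\,2^k$.
\end{remark}

\section{Discussion and Open Questions}\label{sec:discussion}

Frongillo and Kash (2021) ask for a characterization of the properties of each complexity.
Theorems~\ref{thm:main} and~\ref{thm:continuous} give an approximate one, valid for all properties and all standard classes.
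They also delimit what other lower bound techniques can achieve: a lower bound far above the square of the identification complexity cannot survive a small perturbation of the distribution.
They do not determine exact complexity, and they improve on the trivial bound $n-1$ only when $n$ is large compared with $1/\delta$.

\emph{Dependence on accuracy.}
We have not optimized the powers of $\log n$ and $1/\delta$ in Theorem~\ref{thm:main}.
For continuous identification functions the gap is wider.
Theorem~\ref{thm:lower}(c) gives an overhead of order $\sqrt{\log(1/\delta)}$, while Theorem~\ref{thm:continuous} gives $\delta^{-2}\log n$.
Is a bound polynomial in $k$ and $\log(n/\delta)$ possible in this case?

\emph{Computation and conditioning.}
Our results concern dimension alone.
The weights in Lemma~\ref{lem:stages} make the loss badly conditioned, and its link need not be efficiently computable.
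It would be valuable to know which properties have well-conditioned losses of comparable dimension.

\emph{Restricted sets of distributions.}
We assume that flats are available at every distribution on $\Y$.
When a property is identified only on a smaller convex set, closeness to the solutions of the equations need not imply closeness to the solutions within that set.
The right notion of perturbation in that setting is open.

\appendix

\section{Proof of Proposition~\ref{prop:fields} for Identifiable Properties}\label{app:fields}

Let $\Gamma:\P\to\R^k$ be elicited by $L$ and identified by $V$.
We show that $\cfl(\Gamma^{2\epsilon})\le2k$ for each $\epsilon\in(0,1)$.
Write $p\sim q$ when $\Gamma(p)=\Gamma(q)$.
Let $P_q$ be the orthogonal projection of $\R^n$ onto the row space of $V(\Gamma(q),\cdot)$.
It has rank at most $k$, and $p\sim q$ if and only if $P_qp=0$.

\emph{Semicontinuity.}
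We have $p\sim q$ if and only if $\underline L$ is affine on the segment $[p,q]$ (Frongillo \& Kash, 2021, Lemma 8).
Indeed, in that case the report optimal at the midpoint is optimal at both ends.
The function $\underline L$ is concave and upper semicontinuous on a polytope, and hence continuous (Rockafellar, 1970, Theorem 10.2).
The relation $\sim$ is therefore closed.

As in Jia (2026, Lemma 6), this controls the directions of level sets.
If $q$ has full support, then
\begin{equation}\label{eq:usc}
q_j\to q,\quad v_j\to v,\quad P_{q_j}v_j=0\qquad\Longrightarrow\qquad P_qv=0 .
\end{equation}
To see this, fix a small $s>0$, note that the normalization of $q_j+sv_j$ is equivalent to $q_j$, and pass to the limit.

\emph{Dimension of the space of level sets.}
Let $u$ be uniform, write $\bar p=(1-\epsilon)p+\epsilon u$, and let $\bar\P=\{\bar p:p\in\P\}$.
The quotient $\P/{\sim}$ is compact and metrizable.
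We claim that the image $X$ of $\bar\P$ in it has covering dimension at most $k$.

Let $A$ be a rational affine subspace of the affine hull of $\P$, with $\dim A\le k$.
Let $U_A$ be the set of distributions $q\in A$ of full support with $\ker P_q\cap(A-A)=\{0\}$.
By \eqref{eq:usc}, $U_A$ is open in $A$, so it is a countable union of closed balls.
Distinct points of $U_A$ are inequivalent, so each of these balls embeds in $\P/{\sim}$.

A level set through a point $q\in\bar\P$ is a flat of codimension at most $k$.
It meets $U_A$ whenever $A$ has a complementary direction and passes close enough to $q$.
Hence $X$ is a countable union of closed sets of dimension at most $k$.
The countable sum theorem (Engelking, 1978) says that a separable metric space of this form has dimension at most $k$, which proves the claim.

\emph{A continuous field.}
For $\theta>0$ and $a\in\bar\P$, let $O_a=\{q\in\bar\P:\|P_a(I-P_q)\|<\theta\}$, in operator norm.
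This set contains $a$, is a union of equivalence classes of $\bar\P$, and is open by \eqref{eq:usc}.
As $\dim X\le k$, there is a finite partition of unity $\{w_i\}$ on $\bar\P$, with $\{w_i>0\}\subseteq O_{a_i}$, of which at most $k+1$ members are nonzero at any point.

Let $H_q=\sum_iw_i(\bar q)P_{a_i}$.
Since $\|H_q(I-P_{\bar q})\|\le\theta$, at most $k$ eigenvalues of $H_q$ exceed $\theta$.
So the positive part $H_q'$ of $H_q-\theta I$ has rank at most $k$, and $\|H_q-H'_q\|\le\theta$.

The matrix $H'_q$ is a continuous semialgebraic function of the weights $(w_i(\bar q))_i$, which lie in the $k$-skeleton of a simplex.
The ranges of all the $H'_q$ therefore lie in a semialgebraic cone $Z$ of dimension at most $2k$.
The matrices in $\R^{2k\times n}$ that annihilate some unit vector of $Z$ form a semialgebraic set of dimension at most $(2k-1)+2k(n-1)<2kn$.
Choose $M$ outside this set, and let $V_q=MH'_q(I-q\mathbf 1^\top)$.
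This is continuous in $q$, and $V_qp=0$ if and only if $H'_q(p-q)=0$.

It remains to place $F(V_q)$ near a level set.
Choose $i$ with $w_i(\bar q)\ge1/(k+1)$.
For $p\in F(V_q)$,
\[
|H_q\bar p|\le|H_q\bar q|+|(H_q-H_q')(\bar p-\bar q)|\le3\theta,
\qquad\text{so}\qquad
|P_{a_i}\bar p|^2\le(k+1)\,\bar p^\top H_q\bar p\le3(k+1)\theta .
\]
All coordinates of $\bar p$ are at least $\epsilon/n$.
So if $\theta$ is small in terms of $n$, $k$ and $\epsilon$, the normalization of $\bar p-P_{a_i}\bar p$ is a distribution within distance $\epsilon$ of $\bar p$.
It is equivalent to $a_i$, and thus $d(p,\Gamma_{\Gamma(a_i)})\le2\epsilon$. \qed

\section{Omitted Material from Section~\ref{sec:main}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Take a complete binary tree with $2^k$ leaves and $N=2^k-1$ internal nodes.
The outcomes are the pairs $(v,\pm)$ with $v$ internal.
Let $x_v(p)=N(p(v,+)-p(v,-))$.
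Walk down from the root, turning right at $v$ exactly when $x_v\ge0$, and let $\Gamma(p)$ list the $k$ values $x_v$ encountered.
A report determines its own path, so $\Gamma$ is identifiable.
By Theorem~\ref{thm:continuous}, it suffices to show that a continuous field for $\Gamma^{1/(8N)}$ has at least $N$ equations.

Embed the cube $[-1,1]^N$ affinely in $\P$ by $p_x(v,\pm)=(1\pm x_v)/(2N)$.
Let $F_x$ be the intersection of the cube with the flat assigned to $p_x$.
For a leaf $j$, let $O_j$ be the set of $x$ such that every $x'\in F_x$ has $x'_v>-1/2$ at the right turns on the path to $j$, and $x'_v<1/2$ at its left turns.
These sets are open, since $x\mapsto F_x$ has a closed graph.
They cover the cube, since a perturbation of size $1/(8N)$ changes each $x_v$ by at most $1/4$.

For a distribution $\lambda$ on the leaves, take the mass of the right subtree of $v$ minus that of its left subtree, multiply by $2^k$, and clip to $[-1,1]$; call the result $x_v(\lambda)$.
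Suppose $x(\lambda)\in O_j$.
Along the path to $j$, a subtree of mass $t$ is then followed by one of mass greater than $(t-2^{-k-1})/2$, so $\lambda_j>0$.

Each face of the simplex of $\lambda$ is therefore covered by the preimages of the $O_j$ indexed by its vertices.
By the Knaster--Kuratowski--Mazurkiewicz lemma for open sets, these preimages have a common point.
So some $x$ lies in every $O_j$, and $F_x\subseteq(-1/2,1/2)^N$.
With fewer than $N$ equations, $F_x$ would contain a line segment reaching the boundary of the cube. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(c)}

The basic example is the equation $b=\theta+iz\theta$, with $b,\theta\in\mathbb C$ and $z\in\R$.
Its solution sets fiber $\R^3$ by skew lines (Ovsienko \& Tabachnikov, 2013), and no nonzero linear function is nearly constant on all of them.
We nest copies of this picture at $S$ scales, and show that each scale costs one dimension.

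\emph{One copy.}
Identify $\R^2$ with $\mathbb C$, and let $\sigma$ be the nearest-point map onto $[-1,1]^2$.
For $A\ge1$, let $\chi:\mathbb C\to[0,1]$ be $1/(4A^2)$-Lipschitz, equal to $1$ for $|\theta|\le4$ and to $0$ for $|\theta|\ge8A^2$.
Let $\xi^A=i\chi\sigma$.
For each $\omega\in\{\pm1\pm i\}$, we have $\xi^A=i\omega$ on the unit disc around $2\omega$.

For real $z$ with $|z|\le A$, let $\psi=\mathrm{id}+z\xi^A$.
We claim that
\begin{equation}\label{eq:expand}
|\psi(\theta)-\psi(\theta')|\ge|\theta-\theta'|/(8A).
\end{equation}
Write $\Delta$ for the difference between values at $\theta$ and $\theta'$, and let $w=\Delta\theta+iz\chi(\theta)\Delta\sigma$.
Then $\langle w,\Delta\sigma\rangle=\langle\Delta\theta,\Delta\sigma\rangle\ge|\Delta\sigma|^2$.
Hence $|\Delta\sigma|\le|w|$, and so $|\Delta\theta|\le2A|w|$.
Also $|\Delta\psi-w|\le\sqrt2\,|\Delta\theta|/(4A)$, and \eqref{eq:expand} follows.
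By invariance of domain, $\psi$ is a homeomorphism of $\mathbb C$.
It is the identity outside the disc of radius $8A^2$, and so preserves that disc.

\emph{The property.}
Take a $4$-ary tree with levels $1,\dots,S+1$, and let $N$ be the number of internal nodes plus $2$, so that $N\le4^S$.
Set
\[
\rho_t=200^{-t}/N,\qquad s_0=1,\qquad s_t=s_{t-1}\rho_t^2/8 .
\]
The root has center $0$, and a node $v$ on level $t$ with center $c_v$ has children with centers $c_v+2\omega s_t$.
Let $U_v$ be the closed disc of radius $s_{t-1}$ around $c_v$.
The discs of the children of $v$ are disjoint and lie in $U_v$.
For internal $v$ let
\[
\xi_v(\theta)=(s_t/\rho_t)\,\xi^{1/\rho_t}\bigl((\theta-c_v)/s_t\bigr).
\]
Then $|\xi_v|\le1$, $\xi_v$ vanishes outside $U_v$, and $\xi_v=i\omega s_t/\rho_t$ on the disc of the child $\omega$.

For $z\in[-1,1]^{N-2}$, let $\Psi_z=\mathrm{id}+\sum_vz_v\xi_v$.
The corresponding map using only level $t$ is a homeomorphism which preserves each disc on that level and fixes all other points.
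Its inverse is $(8/\rho_t)$-Lipschitz by \eqref{eq:expand}.
Each $\xi_v$ is constant on every disc of a deeper level, so $\Psi_z$ is the composition of these maps, deepest first.
Hence $\Psi_z$ has a $\Lambda$-Lipschitz inverse, where $\Lambda=\prod_{t\le S}8/\rho_t$.

The outcomes are the $2N$ signed coordinate vectors of $\R^N=\mathbb C\times\R^{N-2}$.
Write $(b,z)=\E_p[Y]$ and define $\Gamma(p)=\Psi_z^{-1}(b)$.
The function $\Psi_z(\theta)-b$ is affine in $(b,z)$ and continuous in $\theta$, so it is a continuous identification function.
We also have $|\Gamma(p)-\Gamma(p')|\le2\Lambda\,d(p,p')$.
Let $\delta=s_S/(4\Lambda)$, which is at least $e^{-CS^2}$.
Then $\Gamma$ varies by at most $s_S$ on each level set of $\Gamma^\delta$.

\emph{The induction.}
Regard the cube $[-1/N,1/N]^N$ as a subset of $\P$, via $p_x(\pm e_j)=(1/N\pm x_j)/2$.
For $v$ on level $t$, let $E_v$ be the space of all $(b,z)$ with $z$ supported on the subtree rooted at $v$.
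Give it the norm $\max\{|b|/s_t,\|z\|_\infty/\rho_t\}$, and let $B_v(R)$ be its ball of radius $R$ around $o_v=(c_v,0)$.
Our choice of scales ensures three facts:
\begin{itemize}
\item $B_v(200)$ lies in the cube;
\item $B_w(200)\subseteq B_v(4)$ for each child $w$ of $v$;
\item $\Gamma$ maps $B_v(200)$ into $U_v$.
\end{itemize}
Call $(v,m)$ \emph{feasible} if there is a convex function $G$ on $B_v(200)$ such that
\begin{enumerate}
\item[(i)] each interior point lies in an affine subspace of $E_v$ of codimension at most $m$, on which $G$ is affine near that point;
\item[(ii)] if $G$ is affine on $[x,x']$, then $|\Gamma(x)-\Gamma(x')|\le s_S$.
\end{enumerate}
Let $m=\elic_\C(\Gamma^\delta)$, attained by a loss $L$.
Then the root and $m$ form a feasible pair, with $G=-\underline L$.
This follows from Proposition~\ref{prop:fields} and the fact that $\underline L$ is affine exactly on the segments within level sets.
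It remains to show that if $v$ is internal and $(v,m)$ is feasible, then $m\ge1$ and $(w,m-1)$ is feasible for some child $w$.

Subtract a supporting affine function, so that $G\ge0$ and $G(o_v)=0$.
Since $\Gamma(o_v)=c_v$ is more than $s_S$ from $\Gamma(o_w)=c_w$, condition (ii) shows that the maximum of $G$ on $B_v(4)$ is positive.
Let $\phi$ be a subgradient at a maximizer, and rescale $G$ so that $\phi$ has dual norm $1$.
Then
\begin{equation}\label{eq:growth}
G(x)\le4,\qquad G(x+e)\ge\phi(e)-8\qquad\text{for }x\in B_v(4),\ \|e\|\le196 .
\end{equation}

Call $e=(b,z)\in E_v$ \emph{invisible} to a child $w$ if $b=\sum_{v'}z_{v'}\xi_{v'}$ throughout $U_w$.
Moving a point of $B_w(200)$ along such a direction does not change $\Gamma$.
The vector $e_\omega$ with $b=i\omega s_t$, $z_v=\rho_t$, and all other coordinates zero has norm $\sqrt2$ and is invisible to the child $\omega$.
So is any vector with $b=0$ and $z$ supported on the subtree of a different child.

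Every unit vector of $E_v$ is the sum of four vectors of the latter kind, each of norm at most $1$, and a combination $\sum_\omega\alpha_\omega e_\omega$.
Here $\alpha_\omega=(z_v/\rho_t+\langle b/s_t,i\omega\rangle)/4$, so $\sum_\omega|\alpha_\omega|\le2$.
The total norm of these pieces is at most $7$.
Hence there are a child $w$ and a unit vector $e$ invisible to $w$ with $\phi(e)\ge1/7$.

For $x\in B_w(200)$ define the convex function
\[
G'(x)=\min_{|\tau|\le190}\{G(x+\tau e)-\tau/14\}.
\]
By \eqref{eq:growth} and $G\ge0$, every minimizer has $|\tau|\le168$.
Suppose $G'$ is affine on $[x,x']$, with minimizers $\tau,\tau'$ at the ends.
Then $G$ is affine on $[x+\tau e,x'+\tau'e]$, and since $e$ is invisible, $G'$ satisfies (ii).

For (i), let $x$ be interior and let $\tau$ be its largest minimizer.
Let $W\subseteq E_v$ be the linear subspace of directions which (i) provides for $G$ at $x+\tau e$.
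Then $e\notin W$, since otherwise a slightly larger $\tau$ would also be a minimizer.
In particular, $m\ge1$.

By optimality of $\tau$, there is an affine function $l\le G$ which touches $G$ at $x+\tau e$ and has slope $1/14$ along $e$.
It agrees with $G$ near that point in all directions of $W$.
Consequently $G'\ge l$, with equality near $x$ in all directions of $(W+\R e)\cap E_w$.
This subspace has codimension at most $m-1$ in $E_w$, so $(w,m-1)$ is feasible.
Repeating the argument on all $S$ internal levels gives $\elic_\C(\Gamma^\delta)\ge S$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, N., Frankl, P. \& R\"odl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. In \emph{Proc.\ FOCS}.
\item Chornomaz, B., Moran, S. \& Waknine, T. (2024). On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784.
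\item Cohen, A., DeVore, R., Petrova, G. \& Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. \emph{Found.\ Comput.\ Math.} 22, 607--648.
\item Engelking, R. (1978). \emph{Dimension Theory}. North-Holland.
\item Feldman, V. (2017). A general characterization of the statistical query complexity. In \emph{Proc.\ COLT}.
\item Finocchiaro, J., Frongillo, R. \& Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.
\item Finocchiaro, J., Ganson, V. \& Khurana, D. (2026). Smoothed elicitation complexity for approximate $\Gamma$-calibration of discrete classification tasks. arXiv:2605.23017.
\item Fissler, T. \& Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. \emph{J.\ Bus.\ Econom.\ Statist.} 42, 485--498.
\item Fissler, T. \& Ziegel, J.~F. (2016). Higher order elicitability and Osband's principle. \emph{Ann.\ Statist.} 44, 1680--1707.
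\item Frongillo, R. \& Kash, I.~A. (2015). Vector-valued property elicitation. In \emph{Proc.\ COLT}, 710--727.
\item Frongillo, R. \& Kash, I.~A. (2021). Elicitation complexity of statistical properties. \emph{Biometrika} 108, 857--879.
\item Hardt, M. \& Rothblum, G.~N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{Proc.\ FOCS}.
\item Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.
\item Johnson, W.~B. \& Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp.\ Math.} 26, 189--206.
\item Kasiviswanathan, S.~P., Lee, H.~K., Nissim, K., Raskhodnikova, S. \& Smith, A. (2011). What can we learn privately? \emph{SIAM J.\ Comput.} 40, 793--826.
\item Lambert, N.~S., Pennock, D.~M. \& Shoham, Y. (2008). Eliciting properties of probability distributions. In \emph{Proc.\ ACM EC}, 129--138.
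\item Osband, K.~H. (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.
\item Ovsienko, V. \& Tabachnikov, S. (2013). On fibrations with flat fibres. \emph{Bull.\ London Math.\ Soc.} 45, 625--632.
\item Ramaswamy, H.~G. \& Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. \emph{J.\ Mach.\ Learn.\ Res.} 17.
\item Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Steinwart, I., Pasin, C., Williamson, R.~C. \& Zhang, S. (2014). Elicitation and identification of properties. In \emph{Proc.\ COLT}.
\item Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans.\ Amer.\ Math.\ Soc.} 133, 167--178.
\end{list}

\end{document}
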